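# Weisfeiler and Leman Know the Odds: How Wide Expressive Lottery Tickets Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Expressive Lottery Ticket Hypothesis (SELTH) states that a sufficiently wide graph neural network can be pruned without losing the power of the Weisfeiler-Leman test on a finite dataset. Its proof asks for a width logarithmic in the number $N$ of graphs and in their size $n$. We determine the width that random pruning actually requires. With $k$ message passing layers, update networks of depth at least three and pruning ratio $\rho$, the sharp threshold for keeping almost all graphs distinguishable is $(\log\log N+k\log\log n)/\log(1/\rho)$. Above it, an untrained tanh ticket succeeds on every dataset. Below it, there is a dataset on which the ticket is confined to chance accuracy, whatever the activation and training. We also find the threshold for distinguishing all graphs, and both thresholds for update networks of depth two. At depth one the logarithmic estimate is false, and the required width is polynomial in $n$ with exponent $\log_2\frac1{1-\rho}$. For ReLU, we give tight bounds on the size of expressive tickets on unlabeled graphs.

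## 1. Introduction

Graph neural networks (GNNs) embed molecules and other relational data by repeatedly combining each node's features with those of their neighbors. Their ability to tell graphs apart is bounded by the one-dimensional Weisfeiler-Leman test (1-WL), and the Graph Isomorphism Network (GIN) attains this bound (Morris et al., 2019; Xu et al., 2019).

The lottery ticket hypothesis concerns sparse subnetworks that can replace a dense model (Frankle & Carbin, 2019). Kummer et al. (2025) connected it to expressivity. They observed that a mask may merge two graphs beyond repair, and they put forward SELTH. In their experiments, the fraction $\tau$ of graphs that an untrained ticket distinguishes correlates with its accuracy after training.

SELTH assumes sufficient overparameterization, and it has remained open how much is necessary. We answer this for the two quantities that Kummer et al. study: the probability that a random ticket distinguishes the entire dataset, and the fraction $\tau$.

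### 1.1. Related Work

Malach et al. (2020) prove that wide random networks contain accurate untrained subnetworks, and Chen et al. (2021) search for tickets in GNNs empirically. Kummer et al. (2025) derive SELTH from a union bound over pairs of node inputs. In our notation, their worst-case estimate of the success probability is
$$\Big(1-\tbinom{Nn}{2}\rho^{m}\Big)^{kL},\tag{1}$$
where $m$ is the width and $L$ the depth of each update network. This calls for a width of about $2\log(Nn)/\log(1/\rho)$. Kummer et al. (2026) give an estimate of the same form for relational and temporal GNNs, and note that the resulting width may be pessimistic. Ferrini et al. (2026) bound the information lost to missing feature entries by a quantity that grows with the number of entries.

Without pruning, one-dimensional embeddings suffice for non-polynomial analytic activations (Amir et al., 2023; Bravo et al., 2024). For ReLU, Morris et al. (2019) use dimension $O(n)$. Aamand et al. (2022) obtain polylogarithmic size with randomized update networks of growing depth, and show that simulating an iteration takes $\Omega(\log n)$ units.

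We use several existing ideas. Our tests are a form of distinguishing modal formula (Barceló et al., 2020; Wißmann et al., 2022), kept small by the halving argument for witness sets (see Jukna, 2011). We realize them with the independence argument of Bravo et al. (2024). We pass to datasets with the arguments behind Bondy's theorem (1972) and Shearer's inequality (Chung et al., 1986). Our hard graphs use the parity gadgets of Cai et al. (1992). For ReLU, they also exploit its local linearity, as Amir et al. (2023) and Davidson & Dym (2025) do.

### 1.2. Contribution

We prove upper and lower bounds that establish the following worst-case widths. Here $p=1-\rho$ and $\alpha=\log_2(1/p)$.

| Update depth | All graphs distinguished | Almost all graphs distinguished |
|---|---|---|
| $L\ge3$ | $\dfrac{\log N+k\log\log n}{\log(1/\rho)}$ | $\dfrac{\log\log N+k\log\log n}{\log(1/\rho)}$ |
| $L=2$ | maximum of the above and $\dfrac{\log\log n}{p\log(1/\rho)}$ | maximum of the above and $\dfrac{\log\log n}{p\log(1/\rho)}$ |
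| $L=1$ | $\Theta(n^{\alpha}\log N)$ if $N\ge\log n$ | $n^{\alpha+o(1)}$ |

The first two rows are sharp, including their leading constants. Their right column improves on (1) exponentially in both $N$ and $n$. The last row refutes (1). The upper bounds hold at initialization for any number of node labels, whereas the lower bounds persist after arbitrary training. We also show that ReLU tickets need $\Theta(N\log^{k-1}n)$ parameters in the worst case on $N=n^{o(1)}$ unlabeled graphs.

## 2. Preliminaries

Graphs are finite, simple and undirected, and node labels are one-hot encoded. Logarithms have base two. The depths $k,L\ge1$ and the ratio $\rho\in(0,1)$ are fixed. Limits refer to $n\to\infty$, and $N$ and $m$ may depend on $n$.

**The Weisfeiler-Leman algorithm.** In round $0$, the color of a node is its label. Its color in round $j$ consists of its previous color and the multiset of its neighbors' previous colors. An *$(N,n)$-dataset* is a set of $N\ge2$ graphs with at most $n$ nodes each, whose multisets of round-$k$ colors are pairwise different.

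**Pruned networks.** Fix a non-integer $\epsilon>0$ and put $\mathbf T=\mathbf A+(1+\epsilon)\mathbf I$, where $\mathbf A$ is the adjacency matrix. Starting from the label matrix $\mathbf H^{(0)}$, a GIN computes
$$\mathbf H^{(j)}=\mathrm{MLP}^{(j)}\big(\mathbf T\mathbf H^{(j-1)}\big),\qquad \Phi(G)=\sum_{v\in V(G)}\mathbf h^{(k)}_v .$$
Each multi-layer perceptron (MLP) has $L$ layers $\mathbf x\mapsto\sigma(\mathbf x(\mathbf M\odot\mathbf W)+\mathbf b)$ of $m$ neurons, where $\mathbf M$ is a binary mask. Biases are optional, except in Theorem 3.7(a). Our lower bounds also hold if the readout concatenates the sums of all layers.

We call $\sigma$ *regular* if it is real-analytic and non-polynomial, with $\sigma(0)=0$ and $\sigma'>0$. An example is tanh.

**Random tickets.** Every mask entry is zero with probability $\rho$, independently. The parameters are independent of the mask and have a joint density. The *expressivity* $\tau$ is the fraction of graphs whose embedding differs from that of every other graph in the dataset. We write $\tau_{pre}$ for its value at initialization, and $\tau_{max}$ for its maximum over all activations and parameters for the given mask.

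A ticket *collapses* on a dataset with binary targets if the dataset splits into pairs that have opposite targets and, for all activations and parameters, equal embeddings. Then $\tau_{max}=0$, and every classifier applied to $\Phi$ has accuracy exactly $1/2$.

## 3. Width and Winning Tickets

Estimate (1) protects every distinction between nodes. We instead protect a few graph statistics and measure how much information is lost when some of them are pruned away. Appendix A contains all proofs.

### 3.1. Tests and Their Paths

**Definition 3.1 (Tests).** A test of depth $0$ selects the nodes with a given label. A test $C$ of depth $j\ge1$ consists of tests $C_1,\dots,C_s$ of depth $j-1$, called its *children*, and a nonzero vector $\theta\in\mathbb R^s$. In any graph it selects
$$\{v:(\mathbf T\mathbf 1_{C_i})(v)=\theta_i\text{ for all }i\}.$$
Let $Y_C(G)$ be the number of nodes selected in $G$. A test is *narrow* if it and all its descendants have at most $r=\lfloor\log(2n+1)\rfloor$ children each.

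The input coordinate of a label *carries* that label's test. An output neuron of $\mathrm{MLP}^{(j)}$ *carries* a test of depth $j$ if every child has a carrier from which an unpruned path leads to this neuron.

**Lemma 3.2 (Narrow Tests Suffice).** *For any two graphs $G,G'$ of an $(N,n)$-dataset, some narrow test $C$ of depth $k$ satisfies $Y_C(G)\ne Y_C(G')$.*

**Lemma 3.3 (Carried Tests Are Preserved).** *Let $\sigma$ be regular, and fix a mask under which a test $C$ of depth $k$ has a carrier. For almost all parameters, any two graphs of a given dataset with different values of $Y_C$ have different embeddings.*

Thus a surviving test preserves a fixed partition of the whole dataset. This matters because pairwise guarantees say little about $\tau$. If collisions form a random perfect matching, each pair collides with probability only $1/(N-1)$, and yet $\tau=0$. Fixed partitions exclude such behavior.

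**Lemma 3.4 (From Tests to Datasets).** *Let $Y_1,\dots,Y_q$ be functions that jointly separate a set of $N$ graphs. Let $J$ be a random set of indices, with arbitrary dependencies, such that $\Pr(i\notin J)\le\beta$ for all $i$. Let $\tau_J$ be the fraction of graphs identified uniquely by $(Y_i)_{i\in J}$. Then*
$$\Pr(\tau_J<1)\le(N-1)\beta,\qquad \mathbb E[1-\tau_J]\le\beta\log N .$$

### 3.2. The Width of a Random Ticket

For $Z\ge1$, define
$$m^*(Z)=\frac1{\log(1/\rho)}\cdot\begin{cases}\log Z+k\log\log n,&L\ge3,\\ \max\{\log Z+k\log\log n,\ p^{-1}\log\log n\},&L=2.\end{cases}$$

**Theorem 3.5 (Sharp Width Thresholds).** *Let $L\ge2$ and fix $\delta\in(0,1)$.*

*(a) Let $\sigma$ be regular. Uniformly over all $(N,n)$-datasets, $\Pr(\tau_{pre}=1)\to1$ if $m\ge(1+\delta)m^*(N)$, and $\mathbb E\tau_{pre}\to1$ if $m\ge(1+\delta)m^*(\log N)$.*

*(b) Let $N\le2^{\sqrt n}$ be a power of two. On some $(N,n)$-dataset, $\Pr(\tau_{max}=1)\to0$ if $m\le(1-\delta)m^*(N)$. On another, the ticket collapses with probability tending to one if $m\le(1-\delta)m^*(\log N)$.*

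For $L\ge3$, the proof gives the finite bound
$$\mathbb E[1-\tau_{pre}]\le\rho^m\log N\,\log^k(2n+1)+kLm^2(1-p^2)^m .\tag{2}$$
It also shows that the factors $1\pm\delta$ can then be replaced by any additive term tending to $\pm\infty$. The worst case therefore passes from chance accuracy to almost full expressivity within a bounded number of neurons.

### 3.3. Where Logarithmic Width Fails

**Single-layer updates.** Many GNNs update with one linear map and one activation. Their threshold is doubly exponentially larger in $n$.

**Theorem 3.6 (Polynomial Width at Depth One).** *Let $L=1$ and $\alpha=\log(1/p)$.*

*(a) Let $\sigma$ be regular and $m\ge k(3n)^\alpha(\log Z+\log\log n)$. Uniformly over all $(N,n)$-datasets, $\Pr(\tau_{pre}=1)\to1$ if $Z=N$, and $\mathbb E\tau_{pre}\to1$ if $Z=\log N$.*

*(b) Let $N$ be even. On some $(N,n)$-dataset, $\Pr(\tau_{max}=1)\to0$ if $m=o(n^\alpha\log N)$. On another, the ticket collapses with probability tending to one if $m=o(n^\alpha)$.*

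The effect is already large on small graphs. Take six nodes with distinct labels. For every $x\in\{0,1\}^6$ of even parity, add a node with a common seventh label, and join it to the $i$th of the six nodes if $x_i=1$. Build a second graph from the odd vectors. Both graphs have 38 nodes, and one round of 1-WL separates them.

Now let $k=L=1$, $\rho=0.9$ and $m=1000$. A neuron that misses one of the six labels has the same sum on both graphs. The ticket can therefore be trained to separate them with probability at most $mp^6=10^{-3}$, whereas (1) exceeds $1-10^{-42}$. The derivation of (1) shows that the MLPs are injective on their inputs, but distinct node embeddings can still have equal sums.

**ReLU updates.** Kummer et al. (2025) use ReLU in their experiments and expect their theory to extend to it. Here the logarithmic estimate fails at every fixed depth $L\ge2$, even without pruning or labels.

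**Theorem 3.7 (Size of ReLU Tickets).** *Let $k,L\ge2$ and $\sigma=\mathrm{ReLU}$.*

*(a) On every $(N,n)$-dataset of unlabeled graphs, some GIN with $O(N\log^{k-1}n)$ nonzero weights and biases attains $\tau=1$.*

*(b) For even $N=n^{o(1)}$, there is such a dataset on which every GIN with $\tau\ge1/2$ has $\Omega(N\log^{k-1}n)$ nonzero parameters in its first MLP.*

In particular, the width must be $\Omega\big(\sqrt{N\log^{k-1}n}\big)$. For $k\ge4$, this is superlogarithmic already for one pair of graphs.

### 3.4. Generality and Limitations

The thresholds describe the worst case. Our hard graphs have high degrees, and benchmark datasets may need less width. As in SELTH, we compare $k$ layers with $k$ rounds of 1-WL, so the lower bounds do not cover networks with spare message passing layers. For $L=1$, a factor of order $\log\log N+\log\log n$ remains between our bounds for almost all graphs.

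The upper bounds assume exact arithmetic and say nothing about margins or training speed.

## 4. Conclusion

We have determined how far the width in SELTH can be reduced. With regular activations and update networks of depth at least two, a doubly logarithmic width preserves almost all distinctions, and the leading constant cannot be improved. Single-layer updates need polynomial width, and ReLU tickets may have to grow linearly with the dataset. The depth of the update network is thus decisive when a GNN is pruned at random. Finding the corresponding thresholds in finite precision is a natural next step.

## A. Proofs

Let $V$ be the disjoint union of the node sets under consideration, and identify a test with the subset of $V$ that it selects. For $\mu\in\mathbb R^V$, the *mass* of a set $C$ is $\mu(C)=\sum_{v\in C}\mu_v$. We write $\mathbf T_u$ for row $u$ of $\mathbf T$. We also use an auxiliary point $z\notin V$ with $\mathbf T_z=0$.

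### A.1. Proof of Lemma 3.2

Let $V=V(G)\sqcup V(G')$. Call $\mu$ *$j$-visible* if some color class of round $j$ has nonzero mass. We show by induction that every $j$-visible $\mu$ gives nonzero mass to some narrow test of depth $j$. The lemma is the case $j=k$ with $\mu=\mathbf 1_{V(G)}-\mathbf 1_{V(G')}$. The case $j=0$ is immediate. Note that a test of depth $j$ is always a union of round-$j$ classes.

Let $j\ge1$. Treat $\{z\}$ as an additional round-$j$ class with mass $-\mu(V)$, so that the total mass is zero.

For $u\in V$, the masses that $\mathbf T_u$ gives to the round-$(j-1)$ classes are the neighbor counts of $u$, with $1+\epsilon$ added at its own class. These masses are not all zero. They determine the round-$j$ color of $u$, because $\epsilon$ is not an integer. Hence $\mathbf T_u-\mathbf T_v$ is $(j-1)$-visible whenever $u,v\in V\cup\{z\}$ lie in different round-$j$ classes.

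Start with the list of round-$j$ classes of nonzero mass. It has between $2$ and $2n+1$ members. While at least two remain, choose $u$ and $v$ from two of them. By induction, some narrow test $C_i$ of depth $j-1$ satisfies $(\mathbf T\mathbf 1_{C_i})(u)\ne(\mathbf T\mathbf 1_{C_i})(v)$. The function $\mathbf T\mathbf 1_{C_i}$ is constant on each round-$j$ class. Among the values it takes on the list, choose a least frequent one, and retain only the classes with that value.

Each step at least halves the list. After $s$ steps, where $1\le s\le r$, one class remains. The level set of $(\mathbf T\mathbf 1_{C_i})_{i\le s}$ containing this class has nonzero mass. Since the total mass is zero, so does a second level set. One of the two avoids $z$. Its value $\theta$ is nonzero, so it is the required test. ∎

### A.2. Proof of Lemma 3.3

Let $V$ contain the nodes of the entire dataset. We prove the following claim by induction on the depth of $C$:

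> If a carrier of $C$ has output $h\in\mathbb R^V$ and $\mu(C)\ne0$, then $\langle\mu,h\rangle\ne0$ for almost all parameters.

The lemma follows by applying it to the finitely many vectors $\mathbf 1_{V(G)}-\mathbf 1_{V(G')}$. Since $\langle\mu,h\rangle$ is analytic in the parameters, it suffices to find one setting where it is nonzero. We may therefore work without biases. At depth $0$ we have $h=\mathbf 1_C$, and the claim holds.

Let $C$ have depth $j\ge1$. For each child, choose a carrier with an unpruned path to the given neuron. Let $h_1,h_2,\dots$ be the outputs of the distinct chosen carriers. Apply the induction hypothesis to the vectors $\mathbf T_u-\mathbf T_v$ with $u,v\in V\cup\{z\}$. It provides positive values for the unpruned weights of the earlier MLPs such that, whenever $\mathbf T\mathbf 1_{C'}$ separates $u$ from $v$ for some child $C'$, so does some $\mathbf Th_i$. All $h_i$ are then nonnegative.

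Inside $\mathrm{MLP}^{(j)}$, choose a tree of unpruned connections that contains exactly one path from each chosen carrier to the given neuron. Give weight $\lambda w_i>0$ to the connection leaving carrier $i$, weight $1$ to the other tree connections, and weight $0$ to all remaining connections. The pre-activation $g$ of the neuron satisfies $g\ge0$, $g(z)=0$ and
$$g=\lambda\,\sigma'(0)^{L-1}\sum_i w_i\,\mathbf Th_i+O(\lambda^2)\qquad(\lambda\to0).$$
For generic positive $w_i$ and small $\lambda>0$, it separates any two points that some $\mathbf Th_i$ separates. Thus $C$ is a union of level sets of $g$. Their values are positive, because $\theta\ne0$ separates $C$ from $z$. Consequently $c_y=\mu(\{v\in V:g(v)=y\})$ is nonzero for some $y>0$.

Scale the neuron's incoming weights by $\gamma$. Then $\langle\mu,h\rangle=\sum_{y>0}c_y\sigma(\gamma y)$. If this vanished for all $\gamma$, we would have $\sum_{y>0}c_yy^q=0$ for the infinitely many $q$ with $\sigma^{(q)}(0)\ne0$. This is impossible, since the largest $y$ with $c_y\ne0$ dominates for large $q$. ∎

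### A.3. Proof of Lemma 3.4

Repeatedly select a function that separates two graphs not yet separated. Each selection increases the number of classes, so at most $N-1$ functions are selected. A union bound over them gives the first inequality.

For the second, let $G$ be a uniformly random graph of the set, and let $H$ denote entropy. For each fixed $J$, the chain rule and the fact that conditioning cannot increase entropy give
$$H(Y_J)\ge\sum_{i\in J}H(Y_i\mid Y_1,\dots,Y_{i-1}).$$
The same sum over all indices equals $\log N$. Averaging over $J$ yields $\mathbb E_J H(Y_J)\ge(1-\beta)\log N$.

Finally, $\log N-H(Y_J)=H(G\mid Y_J)$ is the mean logarithm of the size of the class containing $G$. That logarithm is at least $1$ unless $G$ is identified uniquely. Hence $1-\tau_J\le\log N-H(Y_J)$. ∎

### A.4. The Hard Graphs

Take a complete $a$-ary tree of height $k-1$, where $a\ge2$. Every tree vertex $t$ has a *block* $V_t$ of graph nodes, half with *sign* $0$ and half with sign $1$. It also has a set $U_t$ of further nodes, which are adjacent only to nodes of $V_t$. Labels are constant on each block.

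For an inner vertex $t$, the block is a copy of $\{0,1\}^a$ with coordinates indexed by the children of $t$, and the sign is the parity. For each child $c$, we join $x\in V_t$ to $y\in V_c$ exactly if $x_c=\operatorname{sign}(y)$. The set $U_t$ consists of identically labeled pendant nodes, equally many (possibly none) for each $x\in V_t$. The leaves are specified below.

For $e\in\{0,1\}$, the graph $G_e$ is obtained by deleting the root block's nodes of sign $1-e$. If the root is an inner vertex, their pendant nodes are deleted too. Since $a\ge2$, the number of neighbors in the parent block is the same for all nodes of a block and in both graphs.

Call a leaf $\ell$ *balanced* if $\mathbf h^{(1)}$ has the same sum over the two sign classes of $V_\ell$. These embeddings do not depend on $e$.

**Lemma A.1.** *(i) If the round-$1$ colors identify the blocks, as well as the signs within leaf blocks, then round $k$ distinguishes $G_0$ from $G_1$.*

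*(ii) If $k\ge2$ and some leaf is balanced, then $G_0$ and $G_1$ have equal embedding sums in all layers $0,\dots,k$.*

*Proof.* (i) A node $x$ of an inner block has neighbors in every child block $V_c$, and they all have sign $x_c$. By induction, the colors of round $i+1$ determine the signs at height $i$. Hence the round-$k$ colors of the root block of $G_0$ do not occur in $G_1$.

(ii) For a leaf $\ell$, define a bijection $\varphi_\ell\colon V(G_0)\to V(G_1)$ as follows. On $V_\ell$ it exchanges the two sign classes. In each inner block on the path from the root to $\ell$, it flips the coordinate of the next vertex on that path, and pendant nodes move with their neighbors. It fixes all other nodes. This map preserves labels, and it preserves adjacency except between $V_\ell$ and $U_\ell$.

Say that $t$ *agrees in layer $j$* if every $v\in V_t\cup U_t$ has the same layer-$j$ embedding in $G_0$ as $\varphi_\ell(v)$ has in $G_1$. All tree vertices agree in layer $0$. A vertex $t\ne\ell$ agrees in layer $j$ if it and its tree neighbors agree in layer $j-1$. Thus $t$ agrees in all layers $j\le\operatorname{dist}(t,\ell)$.

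If $t$ is not the root, choose $\ell$ in a different branch of the root. Then $\operatorname{dist}(t,\ell)\ge k$, so $V_t\cup U_t$ contributes equally to both graphs in every layer.

For the root, choose a balanced leaf $\ell$. In layer $2$, a node $x$ of the parent block of $\ell$ receives the sum over one sign class of $V_\ell$, and $\varphi_\ell(x)$ receives the sum over the other. These sums are equal, and all other contributions agree in layer $1$. The parent of $\ell$ therefore agrees in layer $2$. By induction, every $t\ne\ell$ agrees in all layers $j\le\operatorname{dist}(t,\ell)+1$. The root has distance $k-1$ from $\ell$, so it too contributes equally in every layer. ∎

**The labeled pair $\mathcal G(a,s)$.** Let $s\ge2$. Give every block its own label, and attach no pendant nodes to inner blocks. For a leaf $\ell$, let $V_\ell=\{0,1\}^s$, signed by parity. Let $U_\ell$ consist of $s$ *flags*, each with a label used nowhere else. Join $x\in V_\ell$ to the $i$th flag if $x_i=1$.

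Each graph has $a^{k-1}s$ flags and $O(a^{k-1}2^{\max(a,s)})$ nodes, and Lemma A.1(i) applies. Call a leaf *blocked* if every output neuron of $\mathrm{MLP}^{(1)}$ is unreachable from at least one of the leaf's flag labels.

**Lemma A.2.** *If some leaf of $\mathcal G(a,s)$ is blocked, then $\Phi(G_0)=\Phi(G_1)$ for all activations and parameters.*

*Proof.* The inputs of $\mathrm{MLP}^{(1)}$ at the nodes $x\in V_\ell$ differ only in the flag coordinates, which equal $x_1,\dots,x_s$. A neuron unreachable from flag $i$ is invariant under flipping $x_i$, and this flip exchanges the signs. So a blocked leaf is balanced.

For $k\ge2$, apply Lemma A.1(ii). For $k=1$, the only remaining nodes are the flags. Each has $2^{s-2}$ identically labeled neighbors in both graphs, so its embeddings coincide. ∎

**Datasets.** We build three datasets of $N$ graphs from $\mathcal G(a,s)$.

- The *disjoint dataset* consists of $N/2$ copies of the pair on disjoint label sets. One blocked leaf implies $\tau_{max}<1$.
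- The *padded dataset* consists of $G_0$ and $G_1$, each extended by an isolated node with one of $N/2$ new labels. The extensions of $G_e$ have target $e$.
- The *cube dataset* uses $\log N$ copies of the pair on disjoint label sets. For each $\omega\in\{0,1\}^{\log N}$, it contains the disjoint union of the graphs $G^{(i)}_{\omega_i}$, with the parity of $\omega$ as target.

In each dataset, round $k$ distinguishes all graphs. Since $\Phi$ is additive over disjoint unions, one blocked leaf makes the ticket collapse on the padded and cube datasets. In the latter, a blocked leaf in copy $i$ merges the graphs whose indices differ only in $\omega_i$.

### A.5. Proof of Theorem 3.5

**(a)** For each pair of graphs, fix a test from Lemma 3.2. Let $J$ index those tests that have a carrier. By Lemma 3.3, $\tau_{pre}\ge\tau_J$ almost surely. Let $Z$ be $N$ for the first assertion and $\log N$ for the second.

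Number the layers of neurons $1,\dots,kL$. Let $E$ be the event that any two neurons two layers apart are joined by an unpruned path. Then
$$\Pr(E^c)\le kLm^2(1-p^2)^m\to0 .$$
On $E$, any two neurons at least two layers apart are joined. For an odd gap, first follow any outgoing connection and then cross the remaining even gap. A test is therefore carried as soon as its at most $r^{k-1}$ constituent tests of depth $1$ are carried.

We condition on all masks except that of the first weight matrix, and assume $E$. By Lemma 3.4, it suffices to bound the conditional probability that a given test has no carrier by some $\beta$ with $Z\beta\to0$.

*Case $L\ge3$.* A label with one unpruned outgoing connection reaches all outputs of $\mathrm{MLP}^{(1)}$. A narrow test involves at most $r^k$ labels, so we may take $\beta=r^k\rho^m$. This gives (2). Moreover, $Z\beta=O(\rho^{\,m-m^*(Z)})\to0$.

*Case $L=2$.* Fix a large constant $b$ and consider $b^2$ output neurons of $\mathrm{MLP}^{(1)}$. We add two requirements to $E$:

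- Each of these neurons has at least $(p-\rho^b)m$ predecessors in layer $1$.
- Any $b$ of them together have at least $(1-2\rho^b)m$ predecessors in layer $1$.

The expected numbers are $pm$ and $(1-\rho^b)m$. By the law of large numbers, we still have $\Pr(E)\to1$.

Suppose that a test of depth $1$ has no carrier. To each of the $b^2$ neurons, assign a label of the test that fails to reach it. Either one label is assigned to at least $b$ neurons, or $b$ distinct labels are assigned to $b$ distinct neurons. A label misses a set of neurons only if its connections to all their predecessors are pruned, and different labels are pruned independently. So we may take
$$\beta=r^{k-1}b^{2b}\Big[r\rho^{(1-2\rho^b)m}+\big(r\rho^{(p-\rho^b)m}\big)^b\Big].$$
The assumption on $m$ gives $Zr^k=O(\rho^{-m/(1+\delta)})$ and $r=O(\rho^{-pm/(1+\delta)})$. With $\delta'=\delta/(1+\delta)$, it follows that
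$$Z\beta=O\Big(\rho^{(\delta'-2\rho^b)m}+\rho^{(b(p\delta'-\rho^b)-1)m}\Big).$$
Both exponents are positive for a sufficiently large constant $b$, so $Z\beta\to0$.

**(b)** Take $a=s=\lfloor(\log n)/3\rfloor$. The graphs of $\mathcal G(a,s)$ have $n^{1/3+o(1)}$ nodes. As $\log N\le\sqrt n$, all three constructions are $(N,n)$-datasets for large $n$.

The disjoint dataset (for $Z=N$) and the cube dataset (for $Z=\log N$) have $\Omega(Z\log^kn)$ flag labels. Each flag label independently loses all its outgoing connections with probability $\rho^m$, which blocks its leaf. Hence
$$\Pr(\text{no leaf is blocked})\le\exp\big(-\Omega(\rho^mZ\log^kn)\big).$$
This proves the claims for $L\ge3$. It also proves them for $L=2$ when the first term attains the maximum in $m^*(Z)$.

In the remaining case, $L=2$ and
$$m\le m_0:=\frac{(1-\delta)\log\log n}{p\log(1/\rho)}.$$
Use the padded dataset and fix one leaf. By the Chernoff bound, with probability $1-m_0e^{-\Omega(m_0)}\to1$, every output neuron of $\mathrm{MLP}^{(1)}$ has at most $(1+\delta)pm_0$ predecessors. Condition on a second-layer mask with this property. The $s$ flags of the leaf then miss a given neuron independently, each with probability at least
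$$\rho^{(1+\delta)pm_0}=(\log n)^{-(1-\delta^2)}.$$
So the leaf fails to be blocked with probability at most $m_0\exp(-\Omega(\log^{\delta^2}n))\to0$. The ticket collapses with probability tending to one, which implies both claims. ∎

### A.6. Proof of Theorem 3.6

**(a)** Choose tests as in Section A.5 and reveal the masks layer by layer. Suppose that all children of a narrow test have carriers, and fix one carrier for each. Every neuron of the next layer is connected to all of them with probability at least $p^r\ge(3n)^{-\alpha}$, independently of the other neurons.

A narrow test of depth $k$ comprises at most $kr^{k-1}$ tests of positive depth. It therefore lacks a carrier with probability at most
$$\beta=kr^{k-1}\exp\big(-m(3n)^{-\alpha}\big)\le\frac{kr^{k-1}}{Z\log^kn}.$$
Thus $Z\beta\to0$, and Lemmas 3.3 and 3.4 apply.

**(b)** Take $a=2$ and $s=\lfloor\log n\rfloor-k-2$. For large $n$, the graphs have fewer than $n$ nodes. A given leaf is blocked with probability $(1-p^s)^m\ge e^{-2mp^s}$, where $p^s=\Theta(n^{-\alpha})$. If $m=o(n^\alpha)$, this probability tends to one, and the ticket collapses on the padded dataset.

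In the disjoint dataset, different pairs use independent mask entries of the first weight matrix. Hence
$$\Pr(\tau_{max}=1)\le\big(1-e^{-2mp^s}\big)^{N/2}.$$
Assume $mp^s=o(\log N)$. Along subsequences with bounded $N$, the base tends to zero. Along subsequences with $N\to\infty$, the bound is at most $\exp(-N^{1-o(1)})$. ∎

### A.7. Proof of Theorem 3.7

**(a)** By Lemma 3.2 and the selection in Section A.3, at most $N-1$ narrow tests separate the dataset. With only one label, a test of depth $1$ needs only one child. Each selected test thus has $O(r^{k-1})$ descendants.

Given $y_i=(\mathbf T\mathbf 1_{C_i})(v)$ for the children of a test, two layers compute
$$\mathrm{ReLU}\Big(1-\Lambda\sum_i\big[\mathrm{ReLU}(y_i-\theta_i)+\mathrm{ReLU}(\theta_i-y_i)\big]\Big).$$
For large $\Lambda$, this is the indicator of the test on the finite dataset. Any further layers of the MLP pass it on unchanged. The construction uses $O(1)$ parameters per test and per child, and the readout returns the counts $Y_C$.

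**(b)** *Construction.* Let $a=\lfloor(\log n)/4\rfloor$ and $R=\lfloor\sqrt n\rfloor$. Call the numbers $3R+3,3R+6,\dots,6R$ *candidates*. Take $N/2$ unlabeled pairs as in Section A.4, with four nodes in each leaf block. There are $K=(N/2)a^{k-1}=R^{o(1)}$ leaves in total. Assign distinct candidates $d_\ell$ to them uniformly at random.

Add pendant nodes so that the two nodes of sign $0$ in $V_\ell$ have degrees $d_\ell-1$ and $d_\ell+1$, while both nodes of sign $1$ have degree $d_\ell$. Likewise, raise the degrees in each inner block to a common value in $(R,2R]$, using different values for different blocks of the pair. Before these additions each graph has $n^{1/4+o(1)}<R$ nodes. The additions are therefore possible, and they result in at most $n$ nodes.

Degrees identify the blocks and the leaf signs, so Lemma A.1(i) applies. Graphs from different pairs have different sets of degrees. We thus obtain an $(N,n)$-dataset.

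A node of degree $d$ has first embedding $f(d)=\mathrm{MLP}^{(1)}(d+1+\epsilon)$. Say that the MLP *marks* a candidate $d$ if its set of neurons with positive pre-activation is not the same for all three degrees $d-1,d,d+1$. If $d_\ell$ is unmarked, then $f(d_\ell-1)+f(d_\ell+1)=2f(d_\ell)$, so $\ell$ is balanced. By Lemma A.1(ii), $\tau\ge1/2$ requires at least $K/2$ of the assigned candidates to be marked.

*Counting.* Let $P=\lfloor K/(4L)\rfloor$, and consider MLPs with at most $P$ nonzero parameters. A neuron whose incoming weights and bias all vanish can be deleted. After padding, we may therefore assume $P$ neurons per layer.

On an interval of inputs where the earlier layers have a constant activation pattern, the pre-activations of the next layer are affine. They divide the interval into at most $P+1$ intervals of constant pattern. Since the windows $[d-1,d+1]$ are disjoint, an MLP marks at most $(P+1)^L=R^{o(1)}$ candidates.

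Next we count the possible marked sets. We use the following form of Warren's bound (Anthony & Bartlett, 1999, Theorem 8.3): for $Q\ge P$ polynomials of degree at most $L$ in $P$ real variables, the set of polynomials that are positive takes at most $2(2eQL/P)^P$ values as the variables range over $\mathbb R^P$.

There are at most $(2LP^2)^P$ choices of $P$ parameter positions. Fix one, and fix the activation patterns of the earlier layers on all $3R$ relevant degrees. The $3RP$ pre-activations of the next layer are then polynomials of degree at most $L$ in the parameters. Multiplying over the layers, the number of marked sets is at most
$$(2LP^2)^P\big(2(6eRL)^P\big)^L\le R^{K/4+o(K)}.$$

A fixed marked set contains at least $K/2$ of the assigned candidates with probability at most
$$2^K\big((P+1)^L/R\big)^{K/2}=R^{-K/2+o(K)}.$$
The product of the last two bounds is less than one for large $n$. Hence there is an assignment for which no first MLP with at most $P$ nonzero parameters permits $\tau\ge1/2$. Since $P=\Omega(N\log^{k-1}n)$, the claim follows. ∎
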